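# A short proof of variable selection consistency for discriminant analysis via projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the group-lasso estimator that Gaynanova and Wang proposed for classification between two normal populations with unequal covariance matrices, and give a short proof of its variable selection consistency. Instead of solving the optimality conditions, we multiply them by the solution and by one nonrandom vector. The resulting scalar estimate rules out both false inclusions and false exclusions. No sample covariance matrix is inverted, and the only concentration results used are tail bounds for normal, chi-squared and binomial variables. The proof gives explicit constants and weakens the original conditions on the sample size and the signal strength.

## 1 Introduction

We consider variable selection in two-group classification. The data are $n$ independent pairs $(X_i,Y_i)$ in $\mathbb R^p\times\{1,2\}$ with $X_i\mid Y_i=g\sim\mathcal N(\mu_g,\Sigma_g)$. The aim is to find the $s$ variables that enter $\Sigma_1^{-1}\delta$ or $\Sigma_2^{-1}\delta$, where $\delta=\mu_1-\mu_2$. Gaynanova and Wang (2019), henceforth GW, estimate these two directions jointly by a group lasso, and call the resulting method discriminant analysis via projections. Their main result, Theorems 1 and 2, says that the estimator selects exactly the right variables with high probability.

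For equal covariance matrices, results of this kind are due to Mai et al. (2012), with sharper rates in Kolar and Liu (2015) and, for several groups, Gaynanova and Kolar (2015). The last two papers and GW use the primal-dual witness method (Wainwright, 2009) together with a formula for the solution on the true support. Wang and Wang (2026) study a multi-group relative of the GW estimator, with a different penalty and an additional covariance assumption. We know of no proof of the GW result other than the original one.

Most of the work in that proof comes from the formula for the solution, which contains inverses of sample covariance matrices. After an expansion by the Sherman–Morrison identity, four error terms are bounded to exclude false inclusions. A separate perturbation analysis excludes false exclusions. The two parts draw on eight lemmas, including an operator norm bound for an inverse Wishart matrix.

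In this work we do without the formula. Multiplying the optimality conditions by the solution bounds its sample variance deterministically. Multiplying the gradient by a population regression vector then leaves a signal term and two normal errors. This single estimate handles every variable $j$, provided that it is applied to the solution on the true support with $j$ left out. One chi-squared calculation shows that the signal term is not shrunk too much.

The strategy is adapted from Meinshausen and Bühlmann (2006, Appendix). In their analysis of the lasso for Gaussian graphical models, they restrict the fit, regress one variable on the others in the population, and use the conditional normality of the remainder. The population regression also appears in GW, after the solution has been substituted. What we add is the inequality in Proposition 1(b) and its use in Lemmas 1 and 2. These let the strategy work with two covariance matrices and no linear model for the response.

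Section 2 reviews the estimator and records two properties of its optimality conditions. Section 3 states the consistency results, and Section 4 discusses their scope. Complete proofs are in the Appendix.

**Notation:** We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual vector norms, $e_j$ for the $j$th coordinate vector, and $1_k$ for the vector of $k$ ones. For a matrix $D$, $\|D\|_2$ is the operator norm, while $\|D\|_\infty$ and $\|D\|_{\infty,2}$ are the largest $\ell_1$ and $\ell_2$ norms of a row. An index set used as a subscript selects entries of a vector or columns of a matrix, and two index sets select a block. We write $D\preceq D'$ if $D'-D$ is positive semidefinite, $a\vee b$ for the maximum, and $\lesssim$, $\asymp$ for comparison up to constants. Results of GW are numbered as in the arXiv version.

## 2 Discriminant analysis via projections

### 2.1 Review of the sparse estimator

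Let $Z_g\in\mathbb R^{n_g\times p}$ contain the uncentered observations from group $g$, and let $m=\min(n_1,n_2)\ge1$. Let $\bar x_g$ be the group means, $\bar x$ the overall mean, and $\widetilde Z_g=Z_g-1_{n_g}\bar x^{\mathrm T}$. For $\lambda>0$, the estimator of GW, their equation (6), solves

$$
\underset{V=[v_1\ v_2]\in\mathbb R^{p\times2}}{\text{minimize}}\ \Big\{\frac{\|\widetilde Z_1v_1-1_{n_1}\|_2^2}{2n_1}+\frac{\|\widetilde Z_2v_2+1_{n_2}\|_2^2}{2n_2}+\lambda\sum_{j=1}^p(v_{1j}^2+v_{2j}^2)^{1/2}\Big\}.\tag{1}
$$

Put $d=\bar x_1-\bar x_2$ and $\omega_g=1-n_g/n$. Let $S_g=n_g^{-1}Z_g^{\mathrm T}H_gZ_g$ be the sample covariance matrix, where $H_g=I-n_g^{-1}1_{n_g}1_{n_g}^{\mathrm T}$. Since $\bar x_1-\bar x=\omega_1d$ and $\bar x_2-\bar x=-\omega_2d$, the loss for group $g$ equals $(v_g^{\mathrm T}S_gv_g+r_g^2)/2$ and has gradient $G_g$, where

$$
r_g=1-\omega_gd^{\mathrm T}v_g,\qquad G_g=S_gv_g-\omega_gr_gd.\tag{2}
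$$

### 2.2 Optimality conditions

For $B\subseteq\{1,\dots,p\}$, call $V$ a *$B$-solution* if it minimizes (1) among matrices whose rows outside $B$ vanish. One exists because the objective is continuous and coercive. By convexity, a matrix with zero rows outside $B$ is a $B$-solution if and only if, for each $j\in B$,

$$
\begin{cases}
(G_{1j},G_{2j})=-\lambda(v_{1j},v_{2j})/(v_{1j}^2+v_{2j}^2)^{1/2},&\text{if row $j$ is nonzero};\\
(G_{1j}^2+G_{2j}^2)^{1/2}\le\lambda,&\text{if row $j$ is zero}.
\end{cases}\tag{3}
$$

**Proposition 1.** *Fix $B$ and $g\in\{1,2\}$.*

*(a) All $B$-solutions have the same values of $r_g$ and $G_g$, which we denote by $r_g^B$ and $G_g^B$.*

*(b) Every $B$-solution satisfies*

$$
v_g^{\mathrm T}S_gv_g\le r_g^B(1-r_g^B).\tag{4}
$$

*In particular, $0\le r_g^B\le1$.*

Part (a) is the familiar uniqueness of lasso fitted values; see Tibshirani (2013). Part (b) takes the place of a formula for the solution.

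## 3 Variable selection consistency in high-dimensional settings

We work under the assumptions of GW. Their condition on $\pi_1/\pi_2$ implies the bound on the priors below.

**Assumption 1** (Normality). *$X_i\mid Y_i=g\sim\mathcal N(\mu_g,\Sigma_g)$ with $\Sigma_g$ positive definite, and $\mathrm{pr}(Y_i=g)=\pi_g\ge\pi_0>0$ for $g=1,2$.*

**Assumption 2** (Sparsity). *The union $A$ of the supports of $\beta_1=\Sigma_1^{-1}\delta$ and $\beta_2=\Sigma_2^{-1}\delta$ has cardinality $s$, where $1\le s<p$.*

**Assumption 3** (Irrepresentability). *For some $\alpha\in(0,1]$ and all $u_1,u_2\in\mathbb R^s$ with $\|[u_1\ u_2]\|_{\infty,2}\le1$,*

$$
\big\|[\Sigma_{1A^cA}\Sigma_{1AA}^{-1}u_1\quad\Sigma_{2A^cA}\Sigma_{2AA}^{-1}u_2]\big\|_{\infty,2}\le1-\alpha.
$$

**Assumption 4.** *For $g=1,2$, the eigenvalues of $\Sigma_{gAA}$ lie in $[c,C]$ with $c>0$, and the diagonal entries of $\Sigma_g$ are at most $M$.*

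We first give two theorems with explicit constants. They do not use Assumption 4, and they hold conditionally on the labels $\mathcal Y=(Y_1,\dots,Y_n)$. We write $\widehat A$ for the set of nonzero rows of a solution to (1). Events concerning $\widehat A$ are required to hold for every solution.

For $j\notin A$, let $w_{gj}\in\mathbb R^p$ equal $1$ in position $j$, $-\Sigma_{gAA}^{-1}\Sigma_{gAj}$ on $A$, and $0$ elsewhere. It gives the residual of variable $j$ after population regression on $A$ in group $g$. Put

$$
\sigma^2=\max_{g,\ j\notin A}w_{gj}^{\mathrm T}(\Sigma_1+\Sigma_2)w_{gj}.
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\eta\in(0,1)$, and*

$$
\lambda>4\alpha^{-1}\sigma\big[m^{-1}\log\{4(p-s)/\eta\}\big]^{1/2}.
$$

*Then $\mathrm{pr}(\widehat A\subseteq A\mid\mathcal Y)\ge1-\eta$.*

Exact recovery depends on the minimal signal strength and on the separation of the groups,

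$$
\psi_{\min}=\min_{j\in A}(\pi_2^2\beta_{1j}^2+\pi_1^2\beta_{2j}^2)^{1/2},\qquad\Delta^2=\max_g\delta_A^{\mathrm T}\Sigma_{gAA}^{-1}\delta_A.
$$

Let $\kappa=\max_g\|\Sigma_{gAA}^{-1}\|_2$ and $\theta=\max_g\|\Sigma_{gAA}^{-1}\|_\infty$, so that $\theta\le s^{1/2}\kappa$. Let $\gamma\ge1$ be the smallest number with $\Sigma_{1AA}+\Sigma_{2AA}\preceq\gamma\Sigma_{gAA}$ for both $g$.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that $m\ge25(s+t)$, where $t=\log(5s/\eta)$, and that*

$$
\psi_{\min}>\frac nm(\Delta^2+\gamma)\big\{4\theta\lambda+6(\kappa t/m)^{1/2}\big\}.\tag{5}
$$

*Then $\mathrm{pr}(\widehat A=A\mid\mathcal Y)\ge1-2\eta$.*

Assumption 4 makes $\sigma$, $\kappa$ and $\gamma$ bounded, and we obtain the main result of GW. Write $L=\log\{(p-s)/\eta\}$. We take $L\ge\log2$, which is automatic unless $p-s=1$ and $\eta>1/2$. In that case one applies the result with $\eta=1/2$.

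**Corollary 1** (GW, Theorems 1 and 2). *Under Assumptions 1–4, there is a constant $K$, depending only on $\pi_0,\alpha,c,C,M$, such that the following hold for $\lambda\ge K(L/n)^{1/2}$.*

*(a) If $n\ge KL$, then $\mathrm{pr}(\widehat A\subseteq A)\ge1-\eta$.*

*(b) If $n\ge KsL$ and $\psi_{\min}\ge K\lambda s^{1/2}(\Delta^2\vee1)$, then $\mathrm{pr}(\widehat A=A)\ge1-\eta$.*

GW assume $m\gtrsim sL$ in both parts, which implies our conditions on $n$. Part (a) shows that the factor $s$ is not needed to avoid false inclusions.

Theorem 2 also improves part (b) when $\theta$ is of smaller order than $s^{1/2}$. For example, let Assumption 4 hold with $\theta$ and $\Delta$ bounded and $\psi_{\min}\asymp s^{-1/2}$. With $\lambda\asymp(L/n)^{1/2}$, it then suffices that $n\gtrsim s\log(p/\eta)$, whereas the signal condition in (b) requires $n\gtrsim s^2L$. For equal covariance matrices, Kolar and Liu (2015) have a signal condition of the same type as (5).

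**Remark 1.** The appendix of GW restates their result without Assumption 4, as Theorems 3 and 4. Up to factors depending on $\pi_0$, the conditions there read

$$
m\gtrsim\kappa\sigma^2sL,\qquad\lambda\gtrsim\sigma^2(L/n)^{1/2},\qquad\psi_{\min}\gtrsim\lambda s^{1/2}\kappa(\Delta^2\vee\gamma).
$$

If the constants are to be free of $\Sigma_1$ and $\Sigma_2$, two adjustments are needed. First, the bound on $\lambda$ should contain $\sigma$ rather than $\sigma^2$, as their own estimate of $I_1$ does. Otherwise, rescaling the data would make every $\lambda>0$ admissible.

Second, exact recovery needs a proviso such as $\kappa\sigma^2\gtrsim1$, which justifies the last step of their proof. Without one, shrinking the variables in $A^c$ would allow $s>n+1$, although by Carathéodory's theorem (1) has a solution with at most $n+1$ nonzero rows.

With these adjustments and $m\asymp n$, both statements follow from Theorems 1 and 2. Indeed, $s+t\lesssim sL$, and both $\theta\lambda$ and $(\kappa t/m)^{1/2}$ are $\lesssim\lambda s^{1/2}\kappa$.

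## 4 Discussion

We have shown that the selection properties of (1) follow from inequality (4) and one-dimensional tail bounds. In the conditional theorems, the sample size is compared with $s$ only in Lemma 2, which keeps the factor $r_g^B$ away from zero.

Unequal covariance matrices create one subtlety: $w_{gj}^{\mathrm T}d$ is in general correlated with $d_A$, and hence depends on the restricted solution. The bound on $I_4$ in GW conditions on $d_A$ without accounting for this. Our proof needs no such conditioning, because $w_{gj}^{\mathrm T}d$ is multiplied by a number in $[0,1]$.

Normality is essential to the argument, since it turns zero correlation into independence. We have also not tried to let $\lambda$ decrease with $\Delta$, as is possible for equal covariance matrices (Kolar and Liu, 2015; Gaynanova and Kolar, 2015).

# Appendix

In Appendices B and C, probabilities are conditional on $\mathcal Y$, except in the proof of Corollary 1.

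## Appendix A Proof of the proposition

*Proof of Proposition 1.* (a) The loss is strictly convex in the fitted values $(\widetilde Z_1v_1,\widetilde Z_2v_2)$, and the penalty is convex. If two $B$-solutions had different fitted values, their midpoint would have a smaller objective. The fitted values determine $r_g$ and $G_g$.

(b) By (3), $v_{gj}G_{gj}\le0$ for every $j$. Summing over $j$ and using (2) gives

$$
0\ge v_g^{\mathrm T}G_g=v_g^{\mathrm T}S_gv_g-r_g(1-r_g).\qquad\square
$$

## Appendix B Proofs of main theorems

Both theorems use Lemma 1 of Appendix C with $B=A\setminus\{j\}$. Since $\delta=\Sigma_g\beta_g$ and $\beta_g$ vanishes outside $A$, every $w\in\mathbb R^p$ satisfies

$$
w^{\mathrm T}\delta=(\Sigma_gw)_A^{\mathrm T}\beta_{gA}.\tag{B.1}
$$

*Proof of Theorem 1.* For $j\notin A$ we have $(\Sigma_gw_{gj})_A=0$, so $w_{gj}^{\mathrm T}\delta=0$ by (B.1). Apply Lemma 1 to these $2(p-s)$ vectors, with $B=A$ and $t=\log\{4(p-s)/\eta\}$. With probability at least $1-\eta$,

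$$
|w_{gj}^{\mathrm T}G_g^A|\le\sigma(8t/m)^{1/2}<\alpha\lambda/\sqrt2\qquad(g=1,2;\ j\notin A).
$$

By the definition of $w_{gj}$,

$$
G_{gj}^A=\Sigma_{gjA}\Sigma_{gAA}^{-1}G_{gA}^A+w_{gj}^{\mathrm T}G_g^A.
$$

The rows of $[G_{1A}^A\ G_{2A}^A]$ have norm at most $\lambda$ by (3). Assumption 3 therefore gives

$$
\|(G_{1j}^A,G_{2j}^A)\|_2<(1-\alpha)\lambda+\alpha\lambda=\lambda\qquad(j\notin A).
$$

Thus an $A$-solution satisfies (3) for all $j$, and solves (1). By Proposition 1(a), every solution of (1) has this same gradient. The strict inequality and (3) force its rows outside $A$ to vanish. $\square$

*Proof of Theorem 2.* For each $j\in A$, choose $g$ with $|\beta_{gj}|\ge\psi_{\min}$, which is possible because $\pi_1^2+\pi_2^2\le1$. Let $w$ equal $\Sigma_{gAA}^{-1}e_j$ on $A$ and zero elsewhere. Then $(\Sigma_gw)_A=e_j$, and by (B.1) and the definitions of $\theta$, $\gamma$ and $\kappa$,

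$$
w^{\mathrm T}\delta=\beta_{gj},\qquad\|w\|_1\le\theta,\qquad w^{\mathrm T}(\Sigma_1+\Sigma_2)w\le\gamma\kappa.
$$

Apply Lemma 1 to each of these $s$ vectors, with $B=A\setminus\{j\}$. The $s$ bounds, the conclusion of Lemma 2 and the conclusion of Theorem 1 hold together with probability at least $1-(2s+3)e^{-t}-\eta\ge1-2\eta$.

On this event, suppose that a solution of (1) has a zero row $j\in A$. It is then a $B$-solution for $B=A\setminus\{j\}$. Since it also solves the full problem, (3) gives $\|G_g^B\|_\infty\le\lambda$, and so $|w^{\mathrm T}G_g^B|\le\theta\lambda$. Dividing the bound of Lemma 1 by $r_g^B$ and using Lemma 2,

$$
\frac mn\psi_{\min}\le\omega_g|\beta_{gj}|\le\frac{\theta\lambda}{r_g^B}+\Big(\frac{8\gamma\kappa t}{m\,r_g^B}\Big)^{1/2}\le(\Delta^2+\gamma)\big\{4\theta\lambda+6(\kappa t/m)^{1/2}\big\}.
$$

This contradicts (5). $\square$

*Proof of Corollary 1.* The binomial Chernoff bound states that $\mathrm{pr}(n_g<n\pi_g/2)\le e^{-n\pi_g/8}$. For large $K$, it follows that $m\ge\pi_0n/2$ with probability at least $1-\eta/3$. We condition on such labels and check the hypotheses of Theorems 1 and 2 with $\eta/3$ in place of $\eta$.

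Taking one of $u_1,u_2$ to be a sign vector and the other zero in Assumption 3 shows that $\|w_{gj}\|_1\le2$. Assumption 4 then gives

$$
\sigma^2\le8M,\qquad\kappa\le1/c,\qquad\theta\le s^{1/2}/c,\qquad\gamma\le2C/c.
$$

Since $L\ge\log2$, we have $\log\{12(p-s)/\eta\}\le5L$. Hence Theorem 1 applies for large $K$, which proves (a).

For (b), $t=\log(15s/\eta)\le5sL$ and $s+t\le7sL$, so $m\ge25(s+t)$ for large $K$. For $K\ge1$, we also have $(\kappa t/m)^{1/2}\le\{10/(c\pi_0)\}^{1/2}s^{1/2}\lambda$. The right side of (5) is therefore at most $\lambda s^{1/2}(\Delta^2\vee1)$ times a constant depending only on $\pi_0,c,C$. Hence Theorem 2 applies for large $K$. $\square$

## Appendix C Supporting lemmas

For $t>0$, we use the tail bound $\mathrm{pr}\{|\mathcal N(0,1)|>(2t)^{1/2}\}\le e^{-t}$, and the bounds of Laurent and Massart (2000, Lemma 1):

$$
\mathrm{pr}\{\chi_k^2\le k-2(kt)^{1/2}\}\le e^{-t},\qquad\mathrm{pr}\{\chi_k^2\ge k+2(kt)^{1/2}+2t\}\le e^{-t}.\tag{C.1}
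$$

**Lemma 1.** *Fix $g$, $B$ and a nonrandom $w\in\mathbb R^p$ with $(\Sigma_gw)_B=0$. With probability at least $1-2e^{-t}$,*

$$
\big|w^{\mathrm T}G_g^B+\omega_gr_g^Bw^{\mathrm T}\delta\big|\le\big\{8t\,r_g^B\,w^{\mathrm T}(\Sigma_1+\Sigma_2)w/m\big\}^{1/2}.
$$

*Proof.* Let $V$ be the $B$-solution of least Frobenius norm, which is a function of $(Z_{1B},Z_{2B})$. Write $r=r_g^B$ and $\tau^2=w^{\mathrm T}(\Sigma_1+\Sigma_2)w/m$. By (2),

$$
w^{\mathrm T}G_g^B+\omega_grw^{\mathrm T}\delta=n_g^{-1}(Z_gw)^{\mathrm T}H_gZ_gv_g-\omega_gr\,w^{\mathrm T}(d-\delta).
$$

Since $(\Sigma_gw)_B=0$, the normal vector $Z_gw$ is independent of $(Z_{1B},Z_{2B})$, and these columns determine $Z_gv_g$ and $r$. Also, $H_g$ annihilates the mean of $Z_gw$. Conditionally on these columns, the first term is therefore centered normal with variance

$$
n_g^{-1}(w^{\mathrm T}\Sigma_gw)(v_g^{\mathrm T}S_gv_g)\le r\tau^2,
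$$

by (4). In the second term, $0\le\omega_gr\le r^{1/2}$, and the marginal law of $w^{\mathrm T}(d-\delta)$ is centered normal with variance at most $\tau^2$. Each term thus exceeds $(2tr)^{1/2}\tau$ in absolute value with probability at most $e^{-t}$. $\square$

The next lemma combines (4) with the classical calculation behind Hotelling's statistic (Muirhead, 1982, Theorem 3.2.12), which GW also use. We include the calculation.

**Lemma 2.** *If $m\ge25(s+t)$, then with probability at least $1-3e^{-t}$,*

$$
r_g^B\ge\frac1{4(\Delta^2+\gamma)}\qquad\text{for }g=1,2\text{ and all }B\subseteq A.
$$

*Proof.* Let $q_g=d_A^{\mathrm T}\Sigma_{gAA}^{-1}d_A$, which is almost surely positive. By normality, $n_gS_{gAA}=U^{\mathrm T}U$, where $U$ has $n_g-1$ independent $\mathcal N(0,\Sigma_{gAA})$ rows and is independent of $d$.

Given $d$, multiply $\Sigma_{gAA}^{1/2}$ on the left by an orthogonal matrix to obtain a matrix $T$ with first row $q_g^{-1/2}d_A^{\mathrm T}$. Then $W=UT^{-1}$ has independent standard normal entries. The squared distance $\xi_g$ from its first column to the span of its other $s-1$ columns is $\chi^2_{n_g-s}$. For every $v$ supported on $A$,

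$$
n_gv^{\mathrm T}S_gv=\|WTv_A\|_2^2\ge\xi_g(Tv_A)_1^2=\xi_g(d^{\mathrm T}v)^2/q_g.\tag{C.2}
$$

Next, let $\zeta=(d-\delta)_A^{\mathrm T}\mathrm{cov}(d_A)^{-1}(d-\delta)_A$, which is $\chi_s^2$. Since $\mathrm{cov}(d_A)\preceq(\gamma/m)\Sigma_{gAA}$, we have $q_g\le2\Delta^2+2\gamma\zeta/m$. By (C.1), with probability at least $1-3e^{-t}$,

$$
\xi_g\ge n_g-s-2(n_gt)^{1/2}\ge n_g/2\quad(g=1,2),\qquad\zeta\le2s+3t\le m/4.
$$

On this event, take any $B$-solution with $B\subseteq A$, and write $r=r_g^B\in[0,1]$. By (2), (C.2) and (4),

$$
(1-r)^2\le(d^{\mathrm T}v_g)^2\le2q_g\,v_g^{\mathrm T}S_gv_g\le2q_g\,r(1-r).
$$

Hence $r\ge1/(1+2q_g)$, and $1+2q_g\le1+4\Delta^2+\gamma\le4(\Delta^2+\gamma)$. $\square$
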